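# Exploration-Free Reinforcement Learning with General Function Approximation from Realizability and Action Diversity

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free, general function approximation, realizability, no-regret.

## Summary

Under a diversity condition on the available actions, a greedy agent can learn with any finite function class that contains the optimal action-value function. Neither linearity nor Bellman completeness is needed. The main tool is a correction of least squares that prevents errors from being amplified across steps.

## Contribution(s)

1. A diversity condition with an exponent $\alpha\ge2$, which holds for every function class when action features carry independent noise of bounded density ratio or Gaussian noise. Under it, a corrected greedy LSVI has sublinear regret from $Q^*$-realizability alone, using regression and weighted-classification oracles. The regret is $\tilde{\mathcal O}(\sqrt K)$ when $\alpha=2$.
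   **Context:** Civitavecchia & Papini (2025) treat linear Bellman-complete MDPs under a different diversity condition. They leave nonlinear classes and weaker realizability assumptions open.
2. A greedy rule, based on enumeration, with regret $\tilde{\mathcal O}(K^{1-1/\alpha})$ under the same assumptions. At horizon one, the condition and the exponent are both necessary for learners that act greedily on an exact fit whenever one exists.
   **Context:** Slivkins et al. (2025) characterize the asymptotic success of greedy learning on a fixed finite instance. Our rates are uniform over function classes of a given size.
3. A one-dimensional $Q^\pi$-realizable MDP that satisfies both diversity conditions, on which uncorrected greedy LSVI has regret exponential in the horizon.
   **Context:** Error amplification is known for offline data (Wang, Foster & Kakade, 2021). Here the algorithm collects its own data.

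## Abstract

We study greedy learning in episodic MDPs with finitely many actions, horizon $H$, and an arbitrary class of $N$ candidate functions per step that contains $Q^*$. We assume *action diversity*: if some transition offers an action in a set with probability $p$, then every policy plays in that set with probability at least $(p/\kappa)^\alpha$. With $A$ actions whose features are independent and have densities bounded above and below, this holds with $\alpha=A$.

We add a boosting step to Least-Squares Value Iteration (LSVI). The resulting algorithm is greedy and makes polynomially many calls to regression and weighted-classification oracles. Its regret over $K$ episodes is sublinear for every $\alpha$, and is $\tilde{\mathcal O}(\kappa^2H^4\sqrt{K\log N})$ for $\alpha=2$. A second greedy rule, which enumerates the class, has regret $\tilde{\mathcal O}(\kappa H^3K^{1-1/\alpha}\log^{1/\alpha}N)$. This exponent of $K$ cannot be improved by learners that act greedily on an exact fit whenever one exists. Without the boosting step, LSVI can have linear regret for exponentially many episodes.

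## 1 INTRODUCTION

An agent that always takes the action it currently estimates to be best is easy to deploy and to justify. It can also stay wrong forever. Bastani et al. (2021) and Kannan et al. (2018) showed that variety in the contexts prevents this in linear bandits. Civitavecchia & Papini (2025) extended the conclusion to MDPs: greedy LSVI has $\tilde{\mathcal O}(\sqrt K)$ regret under feature diversity and linear Bellman completeness.

That argument uses two structural properties. Linearity turns accuracy on the chosen actions into accuracy everywhere. Completeness keeps each regression well specified. The authors ask for an extension to nonlinear classes, and whether completeness can be replaced by $Q^\pi$-realizability.

Both extensions face known obstacles. Slivkins et al. (2025) find that greedy learning typically fails in Lipschitz contextual bandits, and suggest that success needs parametric structure. Realizability of $Q^*$ alone admits exponential lower bounds, even for linear classes and agents that explore (Weisz et al., 2021; Wang, Wang & Kakade, 2021).

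We show that one diversity condition removes both obstacles. The proof rests on two observations.

First, a greedy agent avoids any region that it underestimates, but it must enter that region when *all* available actions lie in it. For $A$ independent actions and a region of mass $p$, this happens with probability about $p^A$. No extrapolation is involved, so the form of the function class is irrelevant. This calculation leads to the rate $K^{1-1/A}$.

Second, suppose that the regression targets have bias at most $m$. On the set where the fit exceeds $Q^*$ by more than $m$, all residuals have positive mean. Subtracting a constant on that set therefore lowers the loss, unless the set is rarely visited. We do not know $Q^*$, but we can try every member of the class in its place. When no such correction helps, the error is at most $m$ outside a rare set. Errors then add across steps instead of multiplying.

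Section 2 gives the setting. Section 3 states the algorithms, the assumption and the results. Section 4 derives the upper bounds from three lemmas, and Section 5 discusses earlier work. The remaining proofs are in the supplementary materials.

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb I_E$ for the indicator of $E$. The symbol $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithms of $K$, $H$ and $1/\delta$. All sets and functions are measurable.

### 2.1 Markov Decision Processes

The MDP has state space $\mathcal S$, an action set $\mathcal A$ of finite size $A\ge2$, horizon $H$, transition kernels $\mathbb P_h$ and initial law $\mu$. Rewards lie in $[-1,1]$, may be random, and have means $r_h(s,a)$. The Bellman operator is
$$\mathcal T_hQ(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}\max_{a'}Q(s',a').$$
Thus $Q_h^*=\mathcal T_hQ^*_{h+1}$, with $Q^*_{H+1}=0$ and $V_h^*=\max_aQ_h^*(\cdot,a)$.

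Let $\rho_h^\pi$ be the law of $(s_h,a_h)$ under policy $\pi$. If $\pi_k$ is played in episode $k$, the performance difference identity gives the regret as
$$R(K)=\sum_{k=1}^K\mathbb E_\mu[V_1^*-V_1^{\pi_k}]=\sum_{k=1}^K\sum_{h=1}^H\mathbb E_{\rho_h^{\pi_k}}[V_h^*(s)-Q_h^*(s,a)].\tag{1}$$

Let $\mathcal P_1=\{\mu\}$ and $\mathcal P_h=\{\mathbb P_{h-1}(\cdot|s,a):s\in\mathcal S,a\in\mathcal A\}$ for $h\ge2$. We measure errors by
$$\|g\|_h=\sup_{P\in\mathcal P_h}\mathbb E_{s\sim P}\max_a|g(s,a)|.$$
It follows from the definitions that
$$\|\mathcal T_hQ-Q_h^*\|_\infty\le\|Q-Q^*_{h+1}\|_{h+1}.\tag{2}$$

### 2.2 Realizability

For each $h$, the learner has a class $\mathcal F_h$ of at most $N$ functions from $\mathcal S\times\mathcal A$ to $I_h=[-(H-h+1),H-h+1]$. Put $\mathcal F_{H+1}=\{0\}$.

**Assumption 2.1 (Approximate realizability).** *For each $h$, some $f_h^\circ\in\mathcal F_h$ satisfies $\|f_h^\circ-Q_h^*\|_\infty\le\zeta$.*

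Exact realizability is the case $\zeta=0$. An infinite class containing $Q^*$ is handled by taking $\mathcal F_h$ to be a finite $\zeta$-net in the supremum norm, when one exists. We assume nothing about the Bellman backups of other functions or the values of other policies.

## 3 GREEDY LEARNING

### 3.1 Algorithms

Fix an episode $k$ and a step $h$. For $\tau<k$ and a next-step function $Q$, put
$$z^\tau=(s_h^\tau,a_h^\tau),\qquad y^\tau=r_h^\tau+\max_aQ(s^\tau_{h+1},a),\qquad \mathcal L_h(f;Q)=\sum_{\tau<k}(f(z^\tau)-y^\tau)^2.$$
Let $n_h(E)$ count the indices $\tau<k$ with $z^\tau\in E$. Define
$$G_k=\{iH/k:i\in\mathbb Z,\ |i|\le2k\},\qquad L_k=\log(1600HN^3k^4/\delta).$$

A **test set** of $f$ is a set $\{f-g>t\}$ or $\{g-f>t\}$, with $g\in\mathcal F_h$ and $t\in G_k$. A **correction** of $f$ is a pair $(E,c)$, where $E$ is a test set and $c\in G_k$. Its gain is
$$\operatorname{gain}_h(f,E,c;Q)=\mathcal L_h(f;Q)-\mathcal L_h(f-c\mathbb I_E;Q)=\sum_{\tau:z^\tau\in E}\big[2c(f(z^\tau)-y^\tau)-c^2\big].$$
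Applying the correction replaces $f$ by $f-c\mathbb I_E$, clipped to $I_h$.

> **Algorithm 1: Corrected LSVI.** In each episode $k$:
>
> 1. Set $Q_{H+1}=0$ and $J_{H+1}=0$.
> 2. For $h=H,\dots,1$:
>    - Choose $f\in\arg\min_{g\in\mathcal F_h}\mathcal L_h(g;Q_{h+1})$, and set $j=0$.
>    - While some correction of $f$ has gain greater than $16H^2L_k(J_{h+1}+j+1)$, apply it and increase $j$ by one.
>    - Set $Q_h=f$ and $J_h=j$.
> 3. Play $a_h\in\arg\max_aQ_h(s_h,a)$ for $h=1,\dots,H$.

The loss is at most $4H^2k$, and $j$ corrections reduce it by at least $8H^2j^2$. Hence each loop makes at most $\sqrt k$ corrections.

Once $t$, $c$ and the direction of the inequality are fixed, maximizing the gain means maximizing a weighted count of the points at which $g\in\mathcal F_h$ lies below, or above, prescribed values. This is a weighted-classification problem. Each episode therefore needs $\operatorname{poly}(k,H)$ calls to this oracle and $H$ least-squares fits. The classification oracle can be computationally hard for particular classes.

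Our second rule uses the same tests to select a member of the class. It takes $\zeta$ as input and searches by enumeration.

> **Algorithm 2: Greedy selection.** In each episode $k$, choose $(Q_1,\dots,Q_H)\in\prod_h\mathcal F_h$ to minimize
> $$\max_h\ \max_{\text{corrections }(E,c)\text{ of }Q_h}\big[\operatorname{gain}_h(Q_h,E,c;Q_{h+1})-4\zeta|c|\,n_h(E)\big],$$
> and play greedily with respect to it.

Neither algorithm uses a bonus or randomization, or prefers high values when fitting. The upper bounds hold for every way of breaking ties.

### 3.2 Assumptions

**Assumption 3.1 (Action diversity).** *There are $\alpha\ge2$ and $\kappa\ge1$ such that, for every $h$, every $P\in\mathcal P_h$, every deterministic policy $\pi$, and every set $E$ in the $\sigma$-algebra generated by $\mathcal F_h$,*
$$P\big(\{s:(s,a)\in E\text{ for some }a\}\big)\le\kappa\,\rho_h^\pi(E)^{1/\alpha}.$$

In words, no policy can almost entirely avoid a kind of action that some transition offers often. Neither algorithm needs to know $\alpha$ or $\kappa$.

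**Proposition 3.2 (Noisy features).** *Suppose that each member of $\mathcal F_h$ is a function of a feature vector $\phi(s,a)\in\mathbb R^d$. Suppose also that, given the previous state-action pair and an arbitrary auxiliary variable, the $A$ vectors $\phi(s_h,a)$ are independent.*

*(a) If their conditional laws have densities in $[1/C,C]$ with respect to a fixed probability measure $\nu_h$, then Assumption 3.1 holds with $\alpha=A$ and $\kappa=AC^2$.*

*(b) If their conditional laws are Gaussian, with covariance $\sigma^2I$ and arbitrary means in the unit ball, then it holds for every $\varepsilon>0$ with $\alpha=(1+\varepsilon)^2A$ and $\kappa=Ae^{1/(\varepsilon\sigma^2)}$.*

The rest of the state may evolve in any way, and the functions of $\phi$ are arbitrary.

### 3.3 Regret with Action Diversity

**Theorem 3.3.** *Under Assumptions 2.1 and 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $K$,*
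$$R(K)=\mathcal O\Big(H^2\big(\kappa H\log(2K)\big)^{\frac{\alpha}{\alpha-1}}\,L_K^{\frac1{2\alpha-2}}\,K^{1-\frac1{2\alpha-2}}+H^2\zeta K\Big).$$
*For $\alpha=2$, this is $\mathcal O\big(\kappa^2H^4\log^2(2K)\sqrt{KL_K}+H^2\zeta K\big)$.*

**Theorem 3.4.** *Under Assumptions 2.1 and 3.1, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $K$,*
$$R(K)=\mathcal O\Big(\kappa H^3\log(2K)\,L_K^{1/\alpha}K^{1-1/\alpha}+H^2\zeta K\Big).$$

For two actions with Gaussian feature noise, $\zeta=0$, and fixed $\sigma,H,N$, both algorithms have regret $K^{1/2+o(1)}$. To see this, take $\varepsilon=(\log K)^{-1/2}$ in Proposition 3.2(b).

### 3.4 Misspecification and Batch Data

The term $H^2\zeta K$ contains no diversity constant, and Algorithm 1 attains it without knowing $\zeta$.

Nonparametric classes are covered as a result. For example, bounded Lipschitz functions on $[0,1]^d$ have $\zeta$-nets with $\log N$ of order $\zeta^{-d}$. Under Proposition 3.2(a), Algorithm 2 with $\zeta=K^{-1/(d+A)}$ then has regret of order $K^{1-1/(d+A)}$, up to logarithms and factors independent of $K$.

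The backward pass also applies to batch data, under the finite-horizon form of the coverage assumption of Xie & Jiang (2021).

**Corollary 3.5.** *Let Assumption 2.1 hold. At each step $h$, suppose that we have $n$ independent transitions whose state-action pairs have law $\nu_h$, where*
$$\sum_aP(\{s:(s,a)\in E\})\le C\nu_h(E)\qquad\text{for all }E\text{ and all }P\in\mathcal P_h.$$
*With probability at least $1-\delta$, one backward pass of Algorithm 1 with $k=n+1$ gives a policy whose suboptimality is $\mathcal O\big(CH^4\log^2(2k)\sqrt{L_k/n}+H^2\zeta\big)$.*

### 3.5 Lower Bounds

For $H=1$, call a learner **fit-greedy** if, whenever some member of $\mathcal F_1$ reproduces all observed rewards exactly, it acts greedily on such a member. Greedy least squares and Algorithm 1 are fit-greedy. So is Algorithm 2 with $\zeta=0$, if it breaks ties by squared error.

**Theorem 3.6 (The condition and the exponent are necessary).** *Let $H=1$. Fix any state law $\mu$ and any $E\subseteq\mathcal S\times\mathcal A$. Let $p$ be the probability that some action lies in $E$, and $q$ the probability that all actions do. There is a realizable problem with $N=2$ on which every fit-greedy learner satisfies*
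$$\mathbb ER(K)\ge(Tp-2)/16\qquad\text{for every positive integer }T\le\min\{K,1/(2q)\}.$$
*This has two consequences.*

*(a) Let $\alpha\ge2$. Suppose that a fit-greedy learner has $\mathbb ER(K)\le CK^{1-1/\alpha}$ for all $K$, on all realizable two-function problems with state law $\mu$. Then the inequality of Assumption 3.1 holds for every $E$, with $\kappa=32C+4$.*

*(b) Suppose that the $A$ features are independent and uniform on $[0,1]$. For each $K$, some realizable problem with two functions of the feature forces every fit-greedy learner to have $\mathbb ER(K)\ge K^{1-1/A}/32-1/8$.*

Part (b) matches the exponent in Theorem 3.4.

The theorem also shows that, for these learners, exponential dependence on $1/\sigma^2$ in Proposition 3.2(b) is unavoidable. Take two scalar Gaussian features with means $0$ and $1$, and $E=\{\phi>1/2\}$. Then $p\ge1/2$ and $q\le e^{-1/(8\sigma^2)}$.

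**Theorem 3.7 (Uncorrected LSVI fails).** *There are absolute constants $c,C>0$ such that, for every $H\ge C$, there is an MDP with two actions, deterministic rewards and one-dimensional features with the following properties.*

- *The function $Q_h^\pi$ is linear in the feature for every $\pi$ and $h$.*
- *The covariate diversity assumption of Civitavecchia & Papini (2025) holds with $\lambda_0=5/16$.*
- *Assumption 3.1 holds with $\alpha=\kappa=2$ for every class of functions of the feature.*
- *Their greedy LSVI, with ridge parameter $1$, has $\mathbb ER(K)\ge c\min\{K,1.1^H\}$ for all $K\ge C\log H$.*

On this MDP, Algorithm 1 with a $1/K$-net of the clipped linear class has regret $\tilde{\mathcal O}(H^4\sqrt K)$.

## 4 ANALYSIS

The three lemmas below are proved in Appendices A and B.

For episode $k$, let $\mathcal F_h^j$ contain every function obtainable from a member of $\mathcal F_h$ by $j$ corrections, regardless of their gains. Put $\mathcal F^j_{H+1}=\{0\}$. These families do not depend on the data. For a next-step function $Q$, write $\xi^\tau=y^\tau-\mathcal T_hQ(z^\tau)$.

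**Lemma 4.1 (Concentration).** *With probability at least $1-\delta$, the following holds for all $k,h,i,j$, all $Q\in\mathcal F^i_{h+1}$, all $f\in\mathcal F_h^j$, and all corrections $(E,c)$ of $f$. For both $w=f-f_h^\circ$ and $w=c\mathbb I_E$,*
$$\Big|\sum_{\tau<k}w(z^\tau)\xi^\tau\Big|\le\frac14\sum_{\tau<k}w(z^\tau)^2+2H^2(i+j+1)L_k.\tag{3}$$
*Moreover,*
$$\sum_{\tau<k}\rho_h^{\pi_\tau}(E)\le2n_h(E)+2(j+1)L_k.\tag{4}$$

From now on we work on this event, under Assumptions 2.1 and 3.1. The next lemma is the central step. In it, the next-step error has coefficient exactly one.

**Lemma 4.2 (No amplification).** *Let $k\ge2$, $Q\in\mathcal F^i_{h+1}$, $f\in\mathcal F^j_h$, $\Lambda=i+j+1$ and $\eta\ge0$. Suppose that every correction of $f$ satisfies*
$$\operatorname{gain}_h(f,E,c;Q)-4\eta|c|\,n_h(E)\le16H^2\Lambda L_k.$$
*Then*
$$\|f-Q_h^*\|_h\le\|Q-Q^*_{h+1}\|_{h+1}+2\zeta+2\eta+60\kappa H\log(2k)\Big(\frac{\Lambda L_k}{k}\Big)^{1/\alpha}.$$

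Each correction enlarges the family over which we need concentration. Starting from least squares keeps the number of corrections small.

**Lemma 4.3 (Few corrections).** *In episode $k$ of Algorithm 1,*
$$J_h\le\frac{\|Q_{h+1}-Q^*_{h+1}\|_{h+1}+\zeta}{2H}\sqrt{\frac k{L_k}}.$$

For either algorithm, fix an episode $k$ and put $m_h=\|Q_h-Q_h^*\|_h$, with $m_{H+1}=0$. The gap of a greedy action at $s$ is at most $2\max_a|Q_h(s,a)-Q_h^*(s,a)|$. The law of $s_h$ is a mixture of members of $\mathcal P_h$. Hence (1) gives
$$\mathbb E_\mu[V_1^*-V_1^{\pi_k}]\le2\sum_{h=1}^Hm_h.\tag{5}$$

**Proof of Theorem 3.3.** Put
$$\bar m=\max_hm_h,\qquad x=\sqrt{L_k/k},\qquad v=x+\frac{\bar m+\zeta}{H},\qquad b=60\kappa H\log(2k).$$
Suppose first that $x\le1$, which implies $k\ge2$. By Lemma 4.3,
$$\Lambda=J_{h+1}+J_h+1\le v/x,\qquad\text{so}\qquad \Lambda L_k/k\le xv.$$
The stopping rule is the hypothesis of Lemma 4.2 with $\eta=0$. Therefore
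$$m_h\le m_{h+1}+2\zeta+b(xv)^{1/\alpha}.$$
Iterating over at most $H$ steps and dividing by $H$ gives
$$v\le x+3\zeta+b(xv)^{1/\alpha}.$$
Since $\alpha\ge2$, Young's inequality gives
$$b(xv)^{1/\alpha}\le v/2+b^{\frac\alpha{\alpha-1}}x^{\frac1{\alpha-1}}.$$
Using also $x\le x^{1/(\alpha-1)}$, we obtain
$$v\le6\zeta+4b^{\frac\alpha{\alpha-1}}x^{\frac1{\alpha-1}}.$$
By (5), the regret of episode $k$ is at most
$$2H^2v\le12H^2\zeta+8H^2b^{\frac\alpha{\alpha-1}}(L_k/k)^{\frac1{2\alpha-2}}.\tag{6}$$
If $x>1$, the right side of (6) exceeds the trivial bound $2H$, so it still bounds the regret. Sum over $k$, using $\sum_{k\le K}k^{-\beta}\le2K^{1-\beta}$ for $0<\beta\le1/2$. □

**Proof of Theorem 3.4.** We have $\|f_h^\circ-\mathcal T_hf^\circ_{h+1}\|_\infty\le2\zeta$. For any correction of $f_h^\circ$, inequality (3) with $i=j=0$ gives
$$\operatorname{gain}_h(f_h^\circ,E,c;f_{h+1}^\circ)-4\zeta|c|n_h(E)\le-c^2n_h(E)+\tfrac12c^2n_h(E)+4H^2L_k.$$
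Thus the objective of Algorithm 2 is at most $4H^2L_k$ at $f^\circ$, and hence also at the selected sequence.

For $k\ge2$, Lemma 4.2 with $\Lambda=1$ and $\eta=\zeta$ yields
$$m_h\le m_{h+1}+4\zeta+60\kappa H\log(2k)(L_k/k)^{1/\alpha}.$$
Iterate, apply (5), and sum over $k$. The first episode contributes at most $2H$. □

## 5 RELATED WORKS

### 5.1 Diversity Conditions

The positive results of Bastani et al. (2021), Kannan et al. (2018), Raghavan et al. (2020) and Kim & Oh (2024) concern linear or generalized linear bandits. The Gaussian model in Proposition 3.2(b) is the perturbation model of Kannan et al. Slivkins et al. (2025) allow arbitrary finite classes and give an asymptotic criterion with instance-dependent constants. Our Theorem 3.6 uses the classical trap, which they also use, in which one unlucky reward makes a good action look bad.

For MDPs, Civitavecchia & Papini (2025) require
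$$\lambda_{\min}\Big(\mathbb E_{\rho_h^\pi}\big[\phi\phi^\top\,\mathbb I\{a\text{ maximizes }\langle\phi(s,\cdot),w\rangle\}\big]\Big)\ge\lambda_0$$
for all $\pi$, $w$ and $h$. That condition concerns second moments under state-action marginals. Ours concerns probabilities of sets and involves each transition separately. Their condition does not imply ours, so our theorems do not contain theirs.

Other recent exploration-free results use exogenous dynamics (Liang et al., 2026) or diverse rewards across agents (Woo et al., 2026).

### 5.2 Learning without Completeness

The closest work is the batch tournament of Xie & Jiang (2021). They showed that realizability suffices when the data distribution dominates every transition law, using partitions generated by pairs of candidate functions. We borrow both this form of coverage and the idea of testing with pairs.

Their discounted result uses order $\epsilon^{-4}$ samples and compares all pairs in the class. Corollary 3.5 uses order $\epsilon^{-2}$ samples, up to logarithms, and accesses the class only through the two oracles. Foster et al. (2022) show that coverage of policy marginals alone is insufficient in the batch setting. Mhammedi et al. (2024) obtain online guarantees from realizability and coverability using simulator resets.

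Several ingredients have other precedents.

- Gordon (1995) stabilized value iteration with supremum-norm nonexpansions.
- Tests on sets defined by two hypotheses go back to Yatracos (1985).
- Correcting residual means on level sets, with squared loss as a potential, is the method of multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023).
- Tosatto et al. (2017) combine boosting with fitted Q-iteration.
- Amortila et al. (2024) prevent distribution shift from multiplying the misspecification error of a regression by a coverage constant.

What we add is the coefficient-one bound of Lemma 4.2 under the weak coverage that greedy play provides, together with Lemma 4.3, which preserves the square-root rate when $\alpha=2$.

## 6 CONCLUSION

Under action diversity, greedy learning needs neither a linear class nor Bellman completeness. For $A$ independent features with bounded density ratios, the best regret exponent for fit-greedy learning is $1-1/A$, and Algorithm 2 attains this exponent at every horizon. For two actions, an oracle-efficient modification of LSVI attains it.

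Three questions remain open. For $\alpha>2$, our oracle-efficient rate is slower than the optimal one. We have proved necessity of the diversity condition only at horizon one. We have also not determined the optimal dependence on $H$ and $\kappa$.

# Supplementary Materials

## A Proof of Lemma 4.1

Fix $k$ and $h$. A correction is specified in at most
$$M=2N(4k+1)^2\le50Nk^2$$
ways, so $|\mathcal F_h^j|\le NM^j$. For given $i,j$, there are therefore at most $2N^2M^{i+j+1}$ pairs $(Q,w)$.

Fix such a pair. The target $y^\tau$ lies in $[-H,H]$. Conditionally on the history through $z^\tau$, the variable $\xi^\tau$ has mean zero. By Hoeffding's lemma,
$$\exp\Big(\pm\lambda\sum_\tau w(z^\tau)\xi^\tau-\frac{\lambda^2H^2}2\sum_\tau w(z^\tau)^2\Big)$$
is a supermartingale for each sign. Take $\lambda=1/(2H^2)$. Markov's inequality shows that (3) fails with probability at most $2e^{-(i+j+1)L_k}$.

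Put $x=Me^{-L_k}\le1/4$. Summing over all pairs, all $i,j$ and all $h$ bounds the failure probability in episode $k$ by
$$4HN^2\sum_{l\ge1}lx^l\le8HN^2x\le\frac{\delta}{4k^2}.$$

For (4), fix $E$ and put $p_\tau=\rho_h^{\pi_\tau}(E)$. Conditionally on the history at the start of episode $\tau$, including $\pi_\tau$,
$$\mathbb E\,e^{-\mathbb I_E(z^\tau)}=1-(1-e^{-1})p_\tau\le e^{-p_\tau/2}.$$
Thus $\exp(\frac12\sum_\tau p_\tau-n_h(E))$ has expectation at most one, and (4) fails with probability at most $e^{-(j+1)L_k}$.

There are at most $NM^{j+1}$ test sets at level $j$. Summing over them, over $j$ and over $h$ gives at most $2HNx\le\delta/(4k^2)$. Summing both bounds over $k$ proves the lemma. □

## B Proofs of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** Put $m=\|Q-Q^*_{h+1}\|_{h+1}$. By (2) and Assumption 2.1,
$$\|f_h^\circ-\mathcal T_hQ\|_\infty\le m+\zeta.\tag{7}$$
Put $t_0=m+\zeta+2\eta+2H/k$. We bound the probability that $|f-f_h^\circ|$ exceeds $t_0+u$, for each $u\in(0,2H]$.

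Let $c$ be the smallest multiple of $H/k$ with $c\ge u$. Then $c\in G_k$. Let $t$ be the smallest multiple of $H/k$ with $t\ge m+\zeta+2\eta+c$. Then $t\le t_0+u$.

Consider $E=\{f-f_h^\circ>t\}$. If $t>2H$, this set is empty. Otherwise $(E,c)$ is a correction of $f$, and (7) gives $f-\mathcal T_hQ\ge2\eta+c$ on $E$. Writing $n=n_h(E)$ and using (3),
$$\begin{aligned}
\operatorname{gain}_h(f,E,c;Q)
&=\sum_{\tau:z^\tau\in E}\big[2c(f-\mathcal T_hQ)(z^\tau)-c^2\big]-2\sum_{\tau:z^\tau\in E}c\,\xi^\tau\\
&\ge4\eta cn+\tfrac12c^2n-4H^2\Lambda L_k.
\end{aligned}$$
The hypothesis of the lemma now gives
$$n\le40H^2\Lambda L_k/u^2.$$
By (4) and $u\le2H$,
$$\sum_{\tau<k}\rho_h^{\pi_\tau}(E)\le88H^2\Lambda L_k/u^2.$$
Since $k-1\ge k/2$, some past policy satisfies
$$\rho_h^{\pi_\tau}(E)\le\frac{176H^2\Lambda L_k}{ku^2}.$$
Apply Assumption 3.1 to this policy.

The same argument applies to $\{f_h^\circ-f>t\}$, with $-c$ in place of $c$. Hence, for every $P\in\mathcal P_h$,
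$$P\Big(\max_a|f-f_h^\circ|(s,a)>t_0+u\Big)
\le2\kappa\Big(\frac{176H^2\Lambda L_k}{ku^2}\Big)^{1/\alpha}
\le\frac{56\kappa H}{u}\Big(\frac{\Lambda L_k}k\Big)^{1/\alpha}.$$
The last step uses $176^{1/\alpha}\le14$ and $(H/u)^{2/\alpha}\le2H/u$.

This probability vanishes for $u>2H$. Bound it by one for $u\le H/k$, and integrate over the remaining values of $u$. This gives
$$\|f-f_h^\circ\|_h\le m+\zeta+2\eta+\frac{3H}k+56\kappa H\log(2k)\Big(\frac{\Lambda L_k}k\Big)^{1/\alpha}.$$
Add $\|f_h^\circ-Q_h^*\|_h\le\zeta$, and absorb $3H/k$ into the last term. □

**Proof of Lemma 4.3.** Write $Q=Q_{h+1}$, $i=J_{h+1}$, $j=J_h$ and $m=\|Q-Q_{h+1}^*\|_{h+1}$. We may assume $j\ge1$.

All targets lie in $I_h$, so clipping cannot increase the loss. The initial least-squares fit has loss at most that of $f_h^\circ$. Adding the gains of the $j$ corrections gives
$$\mathcal L_h(Q_h;Q)-\mathcal L_h(f_h^\circ;Q)\le-16H^2L_k\Big(ij+\frac{j(j+1)}2\Big).\tag{8}$$

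Put $w=Q_h-f_h^\circ$. The left side of (8) equals
$$\sum_\tau w(z^\tau)^2+2\sum_\tau w(z^\tau)(f_h^\circ-\mathcal T_hQ)(z^\tau)-2\sum_\tau w(z^\tau)\xi^\tau.$$
By (7), the second term is at least $-\frac12\sum_\tau w(z^\tau)^2-2k(m+\zeta)^2$. By (3), the third is at least $-\frac12\sum_\tau w(z^\tau)^2-4H^2(i+j+1)L_k$.

Combining these bounds with (8),
$$2k(m+\zeta)^2\ge H^2L_k\big[16ij+8j^2+8j-4(i+j+1)\big]\ge8H^2L_kj^2.$$
This is the claim. □

## C Other Proofs

**Proof of Proposition 3.2.** Every relevant set has the form $E=\{\phi\in B\}$ for a Borel set $B$. Every policy plays in $E$ when all $A$ features lie in $B$.

(a) The probability that some feature lies in $B$ is at most $AC\nu_h(B)$. Conditional independence gives $\rho_h^\pi(E)\ge(\nu_h(B)/C)^A$. These two bounds give the result.

(b) Let $\gamma=\mathcal N(0,\sigma^2I)$ and $\nu=\mathcal N(m,\sigma^2I)$ with $\|m\|\le1$, and put $D=e^{1/(2\varepsilon\sigma^2)}$. The likelihood ratio has $L^r(\gamma)$ norm $\exp((r-1)\|m\|^2/(2\sigma^2))$. Hölder's inequality with $r=1+1/\varepsilon$, applied in both directions, gives
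$$\nu(B)\le D\gamma(B)^{1/(1+\varepsilon)},\qquad\gamma(B)\le D\nu(B)^{1/(1+\varepsilon)}.$$
The second inequality yields $\rho_h^\pi(E)\ge(\gamma(B)/D)^{(1+\varepsilon)A}$. By the first, the probability that some feature lies in $B$ is at most
$$AD\gamma(B)^{1/(1+\varepsilon)}\le AD^2\rho_h^\pi(E)^{1/((1+\varepsilon)^2A)}.\qquad\square$$

**Proof of Corollary 3.5.** For $P\in\mathcal P_h$, the probability that some action lies in $E$ is at most
$$\min\{1,C\nu_h(E)\}\le\sqrt{C\nu_h(E)}.$$
Replace each $\rho_h^{\pi_\tau}$ by $\nu_h$ in the proofs of Lemmas 4.1–4.3. They then hold with $\alpha=2$ and $\kappa=\sqrt C$, and (6) gives the result. □

**Proof of Theorem 3.6.** Let $\mathcal F_1=\{-\mathbb I_E,\ \frac12\mathbb I_E\}$. Outside $E$ the reward is zero. Inside $E$ it is $-1$ with probability $1/4$, and $1$ otherwise. Thus $Q^*=\frac12\mathbb I_E$.

Call a state *mixed* if some, but not all, of its actions lie in $E$. Avoiding $E$ at a mixed state incurs a gap of $1/2$.

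Draw the states, and the rewards for successive visits to $E$, independently in advance. Let $\mathcal G$ be the event that the first of these rewards is $-1$ and that none of the first $T$ states has all its actions in $E$. Then
$$\Pr(\mathcal G)=\tfrac14(1-q)^T\ge\tfrac18.$$

On $\mathcal G$, the learner plays in $E$ at most once during the first $T$ episodes. Indeed, after the first such play, $-\mathbb I_E$ is the only exact fit, and its greedy policies avoid $E$.

Given $\mathcal G$, the expected number of mixed states is at least $T(p-q)\ge Tp-1/2$. Gaps are nonnegative, so for $Tp\ge2$,
$$\mathbb ER(K)\ge\tfrac18\cdot\tfrac12\,(Tp-3/2)\ge(Tp-2)/16.$$
For $Tp<2$, the claim is trivial.

(a) Every policy has $\rho_1^\pi(E)\ge q$, so it suffices to prove $p\le(32C+4)q^{1/\alpha}$. This is trivial for $q>1/2$. If $q=0$, letting $K=T\to\infty$ gives $p=0$. Otherwise take $K=T=\lfloor1/(2q)\rfloor\ge1/(4q)$. Then
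$$p\le(16C+2)T^{-1/\alpha}\le(32C+4)q^{1/\alpha}.$$

(b) Take $E=\{\phi\le(2K)^{-1/A}\}$ and $T=K$. Then $q=1/(2K)$ and $p\ge K^{-1/A}/2$. □

**Proof of Theorem 3.7.** *The MDP.* A state records the step and the two action features. States are independent across steps and do not depend on earlier actions.

| Step | Features of the two actions | Reward |
|---|---|---|
| $1$ | independent, uniform on $\{1/2,1\}$ | $-\phi$ |
| $2,\dots,H-2$ | independent, uniform on $\{1/2,1\}$ | $0$ |
| $H-1$ | both equal to $1$ | $0$ |
| $H$ | both equal to one uniform random sign | $\phi$ |

For every policy, $Q_1^\pi=-\phi$, $Q_H^\pi=\phi$, and $Q_h^\pi=0$ at the other steps.

When the two features agree, both actions are greedy for every weight. These states contribute at least $\frac14\cdot\frac14+\frac14\cdot1=\frac5{16}$ to the second moment in Section 5.1. Also, every feature value possible at a step is forced with probability at least $1/4$. This gives Assumption 3.1 with $\alpha=\kappa=2$.

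*The estimates.* After $n$ episodes, LSVI computes
$$w_h=\operatorname{clip}_{[-H,H]}\frac{\sum_{\tau\le n}\phi_h^\tau\big(r_h^\tau+\max_aw_{h+1}\phi(s_{h+1}^\tau,a)\big)}{1+\sum_{\tau\le n}(\phi_h^\tau)^2},$$
where $w_{H+1}=0$ and $\phi_h^\tau$ is the chosen feature. Let $S_n$ be the sum of the first $n$ signs at step $H$. Then
$$w_H=\frac n{n+1},\qquad w_{H-1}=\frac{nS_n}{(n+1)^2}.$$
All of $w_2,\dots,w_{H-1}$ have the sign of $S_n$. Hence, whenever $S_{\tau-1}<0$, episode $\tau$ chooses the smaller feature at steps $2,\dots,H-2$.

*An event of constant probability.* Consider the event
$$S_n>0,\qquad\#\{\tau\le n:S_{\tau-1}\ge0\}\le n/100.\tag{9}$$
With positive probability, Brownian motion on $[0,1]$ ends above zero while spending less than $1/100$ of its time there. By Donsker's theorem, (9) therefore has probability at least an absolute constant $c_0>0$ for all large $n$.

Let $\ell_h^\tau$ and $u_h^\tau$ be the smaller and larger features. For $2\le h\le H-3$,
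$$\mathbb E[\ell_h^\tau u^\tau_{h+1}]=\frac58\cdot\frac78=\frac{35}{64},\qquad\mathbb E[(\ell_h^\tau)^2]=\frac7{16}.$$
By Hoeffding's inequality, all the corresponding empirical means are within $1/100$ of these values, except with probability $4He^{-2n/10^4}$. For $n\ge C_1\log H$, with $C_1$ a large absolute constant, these bounds and (9) hold together with probability at least $c_0/2$. We may also assume $n\ge100$.

*Amplification.* On this event, for $2\le h\le H-3$,
$$\frac{\sum_\tau\phi_h^\tau u^\tau_{h+1}}{1+\sum_\tau(\phi_h^\tau)^2}\ge\frac{35/64-0.01}{7/16+0.03}>1.1.$$
Also $w_{H-1}\ge1/(2n)$ and $w_{H-2}\ge w_{H-1}/2$. It follows that
$$w_2\ge\min\Big\{H,\frac{1.1^{H-4}}{4n}\Big\}.$$

If $n\le1.1^{H-4}/9$, then $w_2>2$. Every first-step target $-\phi_1^\tau+w_2u_2^\tau$ is then positive, so $w_1>0$. The next episode therefore chooses the larger feature at step one, and its policy has suboptimality $7/8-5/8=1/4$.

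Thus episode $n+1$ has expected regret at least $c_0/8$ whenever
$$C_1\log H\le n\le1.1^{H-4}/9.$$
Summing over these episodes proves the theorem, after adjusting the absolute constants. □
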